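# Separating regular from clustered point processes: identifiability and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when, and how fast, a regular point process can be learned from its superposition with clustered noise for which no model is available. The signal is a repulsive pairwise interaction process of finite range, or a determinantal process with nonnegative kernel. The noise is an arbitrary stationary Poisson cluster process, subject only to a moment bound with weight $k^2r^k$ on the cluster size $k$, where $r\ge1$. The answer depends on a single index $\ell$ of the signal. If $\ell r<1$, the noise can hide the signal exactly. If $\ell r>1$, the laws of both components are identified nonparametrically. From one realization in a window of volume $n$, the minimax rate for the signal parameters is $n^{-1/2}$ if $\ell>r^{-1/2}$, and $n^{-\log(\ell r)/\log r+o(1)}$ if $r^{-1}<\ell\le r^{-1/2}$. The estimator is a minimum contrast estimator based on zeros of the generating functional. No mixing or uniqueness assumption is made on the Gibbs process.

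## 1 Introduction

Regular point patterns are seldom recorded on their own. Established trees are mapped together with clumps of seedlings, and images of regularly spaced pores contain artefacts; see Redenbach et al. (2015) and the review by Guttorp et al. (2026). The data are then a superposition $\Phi=\Phi_1+\Phi_2$ of a signal and an independent noise. Beraha et al. (2025) wrote the Palm distributions of $\Phi$ as a mixture, and used the resulting summary statistics to fit corrupted processes by minimum contrast.

Their fits, like the other methods we know of, need a parametric model for the noise. Yet the noise is usually the component about which least is known, and clustered noise works directly against a regular signal. For example, add Poisson pairs $\{x,x+v\}$ with intensity $\frac12C(v)^2\,dx\,dv$ to a determinantal process with kernel $C$. The result has the $K$-function of a Poisson process.

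In this work we leave the cluster law unspecified, and solve the separation problem for the two standard families of regular processes. Theorem 1 gives the threshold for identifiability. Theorem 2 gives the minimax exponent for estimation from a single realization, in every dimension. When cluster sizes have only a second moment, the transition goes directly from non-identifiability to the parametric rate. For a determinantal process it occurs when the kernel integrates to $1/2$. For a Gibbs process it occurs when the activity equals the radius of convergence of the Mayer series.

Our starting point is Theorem 1 of Beraha et al. (2025). In terms of generating functionals $G$, intensities $\rho,\rho_1,\rho_2$ and reduced Palm versions, it reads
$$
\rho\,G_{\Phi^!_y}(h)=\rho_1G_{\Phi^!_{1y}}(h)\,G_{\Phi_2}(h)+\rho_2\,G_{\Phi_1}(h)\,G_{\Phi^!_{2y}}(h).
$$
A test function $h$ with negative values can be a zero of $G_{\Phi_1}$. The second term then disappears, so the point $y$ is in effect allocated to the signal. The noise survives only through a factor that does not depend on $y$. We show that the zeros near the first one determine the whole signal model, and that they yield the optimal exponent.

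The closest earlier result is due to Qiu (2019), who used zeros of generating functionals to prove that the sum of a determinantal and a Poisson process determines both. Zero sets were used for blind deconvolution by Lane and Bates (1987). On the integers, the absence of zeros on the unit circle characterizes laws with a signed Lévy measure (Lindner et al., 2018). Signed Lévy measures of point processes, which we use for the lower bounds, appear in Nehring et al. (2013) and Jansen (2019). We are not aware of earlier identification results or rates for a regular signal under an unspecified cluster law.

## 2 Superposition of a regular process and cluster noise

### 2.1 Background and notation

A test function is a bounded measurable $h:\mathbb R^d\to\mathbb C$ that equals $1$ outside a bounded set. Write $h^\varphi=\prod_{x\in\varphi}h(x)$ and $G_\Phi(h)=E[h^\Phi]$. Superposed processes are always independent.

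**Noise.** Let $Q$ be a finite measure on nonempty finite configurations $\xi$, and let $|\xi|$ be the number of points of $\xi$. The Poisson cluster process $\mathrm{PC}(Q)$ is the union of the clusters $x+\xi$, where the pairs $(x,\xi)$ form a Poisson process with intensity $dx\,Q(d\xi)$. For $r\ge1$ and possibly signed $Q$, put
$$
\|Q\|_r=\int|\xi|^2r^{|\xi|}\,|Q|(d\xi),\qquad \Gamma_Q(h)=\iint(h^{x+\xi}-1)\,dx\,Q(d\xi).
$$
Let $\mathcal N_r$ be the class of processes $\mathrm{PC}(Q)$ with $\|Q\|_r<\infty$. The set of $x$ for which $x+\xi$ meets $A$ has volume at most $|\xi||A|$. Hence, if $|h|\le r$ and $h=1$ outside $A$,
$$
G_{\mathrm{PC}(Q)}(h)=\exp\Gamma_Q(h),\qquad|\Gamma_Q(h)|\le2|A|\,\|Q\|_r.\tag{1}
$$
The shapes and diameters of the clusters are unrestricted. Poisson, Thomas and Matérn cluster processes belong to every $\mathcal N_r$. A stationary shot noise Cox process whose weights have intensity $\nu(d\gamma)$ belongs to $\mathcal N_r$ if $\int(\gamma+\gamma^2)e^{(r-1)\gamma}\nu(d\gamma)<\infty$.

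**Gibbs signals.** Let $z>0$. Let $g:\mathbb R^d\to[0,1]$ be even and measurable, with $g(v)<1$ exactly when $|v|<R$, for some $0<R<\infty$. Put $g_y=g(\cdot-y)$ and, for complex $w\in L^1$,
$$
Z(w)=\sum_{k\ge0}\frac1{k!}\int\prod_iw(x_i)\prod_{i<j}g(x_i-x_j)\,dx,\qquad|Z(w)|\le e^{\|w\|_1}.
$$
The process $\Phi_1$ is Gibbs on $W\subseteq\mathbb R^d$ if, for every bounded $A\subseteq W$ and every $h$ equal to $1$ outside $A$,
$$
E[h^{\Phi_1}\mid\Phi_1\text{ outside }A]=\frac{Z(hw_A)}{Z(w_A)},\qquad w_A=z1_A\prod_{y\in\Phi_1\setminus A}g_y.\tag{2}
$$
Stationary Gibbs processes on $\mathbb R^d$ exist (Ruelle, 1970). We do not assume that they are unique.

Let $U_k(x_1,\dots,x_k)$ be the sum, over connected graphs on $\{1,\dots,k\}$, of the product of $g(x_i-x_j)-1$ over the edges. Define the Mayer radius $z^*$ and the index $\ell$ by
$$
b_k=\frac1{k!}\int|U_k(0,x_2,\dots,x_k)|\,dx,\qquad\frac1{z^*}=\limsup_kb_k^{1/k},\qquad\ell=\frac z{z^*}.
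$$
We use the following classical facts (Groeneveld, 1962; Ruelle, 1969, Chapter 4; Scott and Sokal, 2005). For $w$ with bounded support and small supremum norm,
$$
\log Z(w)=\sum_{k\ge1}\frac1{k!}\int U_k\prod_iw(x_i)\,dx,\qquad(-1)^{k-1}U_k\ge0.\tag{3}
$$
Moreover, $\int(1-g)\le1/z^*\le e\int(1-g)$.

**Determinantal signals.** Let $C\ge0$ be continuous, even and positive definite, with $\rho=C(0)>0$ and $\lambda=\int C\le1$. This includes the Gaussian, Whittle–Matérn and Cauchy models of Lavancier et al. (2015). Let $C_A$ be the operator on $L^2(A)$ with kernel $C(x-y)$. The determinantal process has $G_{\Phi_1}(h)=\det\{I-(1-h)C_A\}$ when $h=1$ outside $A$. Its index is
$$
\ell=\frac\lambda{1-\lambda}\in(0,\infty].
$$

### 2.2 Identifiability of the components

The first result is nonparametric in both components.

**Theorem 1.** *Let $r\ge1$, and let $\Phi_1$ be a Gibbs or determinantal signal on $\mathbb R^d$ with index $\ell$.*

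*(i) Suppose that $\ell r>1$ and $\Phi_2\in\mathcal N_r$. Then $\Phi_1+\Phi_2\notin\mathcal N_r$. If $\Phi_1+\Phi_2\overset d=\Phi_1'+\Phi_2'$, where $\Phi_1'$ is any signal of the same type and $\Phi_2'\in\mathcal N_r$, then the two signals have the same $(z,g)$ up to null sets, or the same $C$. Moreover, $\Phi_1\overset d=\Phi_1'$ and $\Phi_2\overset d=\Phi_2'$.*

*(ii) Suppose that $\ell r<1$. Then there is $\Phi_2\in\mathcal N_r$ such that $\Phi_1+\Phi_2\in\mathcal N_r$. Any two signals with index below $1/r$ have the same law after suitable noises in $\mathcal N_r$ are added.*

For the Gaussian kernel $\rho\exp(-|v|^2/\alpha^2)$ in the plane and $r=1$, the threshold is $\pi\rho\alpha^2=1/2$. The four Gaussian models simulated by Beraha et al. (2025) have $\pi\rho\alpha^2\approx0.57,\ 0.06,\ 0.79,\ 0.20$. Two of them are therefore identifiable under every noise in $\mathcal N_1$, while the other two can be erased completely.

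### 2.3 Minimax rates

Let $\Theta=[\theta_-,\theta_+]\times\Theta'$ be a compact subset of a Euclidean space, with $0<\theta_-<\theta_+$. In the Gibbs case, $\theta=(z,\vartheta)$ and $g=g_\vartheta$. In the determinantal case, $\theta=(\rho,\vartheta)$ and $C_\theta=\rho C^0_\vartheta$. For compact $X,Y\subset\mathbb R^d$, define
$$
\|f\|_{X,Y}=\sup_{|u|,|v|\le1}\Big|\int_X\int_Yu(x)f(x-y)v(y)\,dy\,dx\Big|.
$$
We write $\lesssim$ for inequality up to a constant that does not depend on $n$, on the parameters in $\Theta$, or on the noise within its class.

**Assumption 1.** In the Gibbs case, the range $R_\vartheta$ is continuous in $\vartheta$, and for some disjoint compact $X,Y$,
$$
\|g_\vartheta-g_{\vartheta'}\|_1\lesssim|\vartheta-\vartheta'|\lesssim\|g_\vartheta-g_{\vartheta'}\|_{X,Y}.
$$
In the determinantal case, for some compact $X,Y$,
$$
\|C_\theta-C_{\theta'}\|_\infty\lesssim|\theta-\theta'|\lesssim\|C_\theta-C_{\theta'}\|_{X,Y}.
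$$

This only asks that the parametrization be nondegenerate. It covers the Strauss and hard-core models with unknown range, and the Gaussian determinantal model; see Section S1.

We observe $\Phi_1+\Phi_2$ in a cube $W_n$ of volume $n$, where $\Phi_2\sim\mathrm{PC}(Q)$. A Gibbs signal need only be Gibbs on $W_n$, so every boundary condition and every stationary phase is allowed. Fix $r\ge1$ and $M>0$, and let
$$
\mathcal R_n=\inf_{\hat\theta}\ \sup E|\hat\theta-\theta|,\qquad\ell_*=\inf_{\theta\in\Theta}\ell(\theta).
$$
The supremum runs over $\theta\in\Theta$, signals with parameter $\theta$, and $Q$ with $\|Q\|_r\le M$.

**Theorem 2.** *Under Assumption 1, the following hold as $n\to\infty$.*

*(i) If $\ell_*<r^{-1}$, then $\mathcal R_n$ is bounded away from zero.*

*(ii) If $r^{-1}<\ell_*\le r^{-1/2}$, then $\mathcal R_n=n^{-\log(\ell_*r)/\log r+o(1)}$.*

*(iii) If $\ell_*>r^{-1/2}$, then $\mathcal R_n\asymp n^{-1/2}$.*

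*The lower bounds in (i) and (ii) hold already for stationary signals.*

In (ii) the exponent rises continuously from $0$ to $1/2$. This regime is empty for $r=1$. At the other extreme, consider Neyman–Scott noise with bounded parent intensity and Poisson cluster sizes of bounded mean. Then $r$ can be taken arbitrarily large. Every family of signals is therefore estimable at the parametric rate, with no knowledge of the dispersal kernel.

## 3 Inference for corrupted processes via zeros

### 3.1 A summary statistic that does not depend on the noise

Take closed cubes $B\subseteq D\subseteq D^+$ centred at the origin. In the determinantal case they are equal. In the Gibbs case, let $\bar R$ bound the ranges under consideration; $D$ extends $B$ by a margin $3\bar R$, and $D^+$ extends $D$ by a margin $\bar R$. For $t\in\mathbb C$ and a bounded complex function $u$ supported in $D$, define
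$$
h_{t,u}=\begin{cases}u-t1_B&\text{on }D,\\0&\text{on }D^+\setminus D,\\1&\text{elsewhere,}\end{cases}\qquad
F(t,u)=\begin{cases}Z\{z(u-t1_B)\}&\text{(Gibbs)},\\ \det\{I-(1+t-u)C_B\}&\text{(determinantal)}.\end{cases}
$$
By (1) and (2), whenever $|t|+\|u\|_\infty\le r$,
$$
G_\Phi(h_{t,u})=\kappa\,F(t,u)\exp\Gamma_Q(h_{t,u}).\tag{4}
$$
Here $\kappa=1$ in the determinantal case, and $\kappa=\mathrm{pr}\{\Phi_1(D^+\setminus D)=0\}/Z(z1_D)>0$ in the Gibbs case. The zeros of (4) thus depend neither on the noise nor on the phase.

Let $\tau_B$ be the smallest positive zero of $F(\cdot,0)$, with $\tau_B=\infty$ if there is none. In the Gibbs case put $O=\{y:\operatorname{dist}(y,B)<R\}$.

**Proposition 1.** *As $B\uparrow\mathbb R^d$, $\tau_B\downarrow1/\ell$. Whenever $\tau_B$ is finite it is a simple zero and, in the Gibbs case, $\psi(y)=Z(-z\tau_B1_Bg_y)$ is continuous, positive on $O$ and zero elsewhere.*

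For small $u$ there is therefore a zero $\tau(u)$ of $F(\cdot,u)$, analytic in $u$, with $\tau(0)=\tau_B$. The map $\tau$ is our summary statistic. The next result shows how to read the model from it.

**Proposition 2.** *(a) In the Gibbs case, the derivative of $\tau$ at $u$ is $v\mapsto\int_DH(u,y)v(y)\,dy$, where $H$ is continuous in $y$ and $H(0,y)=\psi(y)/\int_B\psi$. Put $f=z(1-g)$. If $y\in O$, and $u$ is small and vanishes on $O$, then*
$$
\log\frac{H(u,y)}{H(0,y)}=\log\frac{Z(zug_y)}{Z(zu)}=-\int f(x-y)u(x)\,dx+\frac12\iint J_y(x_1,x_2)u(x_1)u(x_2)\,dx+O(\|u\|_\infty^3),\tag{5}
$$
*where*
$$
J_y(x_1,x_2)=f(x_1-x_2)\big\{f(x_1-y)+f(x_2-y)-z^{-1}f(x_1-y)f(x_2-y)\big\}.
$$

*(b) In the determinantal case, let $\lambda_1$ be the top eigenvalue of $C_B$ and $\phi>0$ its normalized eigenfunction. Put $P=C_B-\lambda_1\phi\otimes\phi$ and $T=(I-P/\lambda_1)^{-1}P$. Then*
$$
\tau(u)=\lambda_1^{-1}-1+\int u\phi^2-\int u\phi\,T(u\phi)+O(\|u\|_\infty^3).\tag{6}
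$$

Formula (5) is the precise form of the allocation effect described in the introduction. It exhibits the interaction between a signal point at $y$ and its neighbours, with no contribution from the noise.

### 3.2 Minimum contrast estimation

Suppose that Assumption 1 holds and $\ell_*r>1$. Fix $p\in(1,2]$ with $\ell_*^pr>1$, and put $s=r^{1/p}$, so that $1/\ell_*<s$. Section S2 provides a cube $B$ and constants $\varepsilon,\eta>0$ such that $\tau_\theta(u)$ is defined for all $\theta\in\Theta$ and $\|u\|_\infty\le\varepsilon$, and satisfies $|\tau_\theta(u)|\le s-2\varepsilon$.

Place $m\asymp n$ disjoint cubes $x_i+D^+$ in $W_n$, and set
$$
\hat G_n(t,u)=\frac1m\sum_{i=1}^mh_{t,u}^{\Phi-x_i}.
$$
This is a polynomial in $t$. Let $\hat\tau(u)$ be a root with least real part in $\{\operatorname{Re}t\ge0,\ |\operatorname{Im}t|\le\eta\}$, and put $\hat\tau(u)=0$ if there is none.

**Proposition 3.** *For $\|u\|_\infty\le\varepsilon$ and $\delta>0$ in any bounded interval,*
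$$
\mathrm{pr}\{|\hat\tau(u)-\tau_\theta(u)|>\delta\}\lesssim\delta^{-p}n^{1-p}.
$$

**Proposition 4.** *Let $\Delta(\theta,\theta')=\sup_{\|u\|_\infty\le\varepsilon}|\tau_\theta(u)-\tau_{\theta'}(u)|$. There are $c_1,c_2>0$ such that $c_1|\theta-\theta'|<\Delta(\theta,\theta')\le c_2|\theta-\theta'|$ whenever $\theta\ne\theta'$.*

We compare $\hat\tau$ with $\tau_\theta$ on successively finer nets, in the manner of Le Cam (1973). For $\alpha\ne\alpha'$ in $\Theta$, choose $u_{\alpha\alpha'}$ of norm at most $\varepsilon$ at which $|\tau_\alpha-\tau_{\alpha'}|\ge c_1|\alpha-\alpha'|$. Put $\delta_j=2^{-j}\operatorname{diam}\Theta$ and $c_3=c_1/(8c_2)$. Let $\Theta_j$ be a maximal $c_3\delta_j$-separated subset of $\Theta$.

Say that $\theta$ *passes level $j$* if
$$
|\hat\tau(u_{\alpha\alpha'})-\tau_\theta(u_{\alpha\alpha'})|\le c_1\delta_j/8\tag{7}
$$
for all distinct $\alpha,\alpha'\in\Theta_j$ at distance less than $3\delta_j$ from $\theta$. Let $\hat\theta_n$ be a measurably chosen point that passes levels $1,\dots,j$, with $0\le j\le n$ as large as possible.

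**Theorem 3.** *The estimator satisfies $\sup E|\hat\theta_n-\theta|\lesssim n^{-(1-1/p)}$, with the supremum as in the definition of $\mathcal R_n$.*

## 4 Regular processes as cluster processes with signed intensity

The negative results rest on the fact that a signal with $\ell<1$ is formally a Poisson cluster process, in which clusters of even size have negative intensity. Such representations are known (Nehring et al., 2013; Jansen, 2019). We include a proof because we need them on the whole range $\ell<1$, with control of their dependence on the parameter.

In the determinantal case put $L=\sum_{j\ge1}C^{*j}$, so that $0\le L\le L(0)<\infty$ and $\int L=\ell$. Let $\sigma_k$ be the signed measure on clusters $\{0,x_2,\dots,x_k\}$ with density
$$
\frac{z^k}{k!}U_k(0,x_2,\dots,x_k)\qquad\text{or}\qquad\frac{(-1)^{k-1}}kL(x_2)L(x_3-x_2)\cdots L(x_k-x_{k-1})L(x_k),
$$
in the Gibbs and determinantal cases respectively. The measure $\sigma_1$ has mass $z$ or $L(0)$. Put $\sigma=\sum_k\sigma_k$.

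**Proposition 5.** *Let $\Phi_1$ be a signal on $\mathbb R^d$ with $\ell<\ell_1<1$. Then $G_{\Phi_1}(h)=\exp\Gamma_\sigma(h)$ for $0\le h\le1$. Let $\sigma^\delta$ be obtained by multiplying $z$, or $C$, by $1+\delta$. There are $K,\bar\delta>0$ such that, for all $k$ and $0\le\delta\le\bar\delta$,*
$$
\|\sigma_k\|_{\rm TV}\le K\ell_1^k,\qquad\|\sigma^\delta_k-\sigma_k\|_{\rm TV}\le K\delta\,\ell_1^k.\tag{8}
$$

This explains the exponent in Theorem 2. A perturbation of size $\delta$ can be cancelled by admissible noise up to the cluster size $k$ at which $\delta(\ell r)^k\approx1$. The remainder has intensity about $r^{-k}$, so it is invisible in $W_n$ when $r^k\approx n$.

## 5 Discussion

Up to the boundary case $\ell r=1$, a regular signal survives unknown cluster noise exactly when its generating functional has a zero in the region where that of the noise cannot vanish. The location of the first zero also fixes the minimax exponent.

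Several questions remain. We have not treated the boundary case, or identified the subpolynomial factor in Theorem 2(ii). Kernels that change sign and attractive interactions are excluded, because our proofs use the alternating signs of $\sigma_k$. The least favourable noises need not be Cox processes, so faster rates may be possible if the noise is known to be a shot noise Cox process. Finally, our constants grow at least exponentially with $|B|$. The estimator establishes what is attainable, and a practical version would need a careful choice of test functions.

## Appendix

The series for $Z$ gives two identities that we use repeatedly. The derivative of $Z$ at $w$ is
$$
v\mapsto\int v(y)Z(wg_y)\,dy.\tag{9}
$$
Also, $Z(w+w')=Z(w)Z(w')$ if $w$ and $w'$ live on sets at distance at least $R$. For bounded $w\in L^1$, the map $y\mapsto Z(wg_y)$ is continuous, since translations of $1-g$ are continuous in $L^1$.

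### Proof of Proposition 1

*Determinantal case.* The kernel of $C_B$ is continuous, nonnegative and positive near the diagonal. Some power of $C_B$ therefore has a strictly positive kernel. By Jentzsch's theorem, the top eigenvalue $\lambda_1$ is simple, with a continuous and strictly positive eigenfunction.

The Fourier transform of $C$ is smaller than $\lambda$ away from the origin, so $\lambda_1<\lambda\le1$. Testing against $1_B$ shows that $\lambda_1\uparrow\lambda$. Since $F(t,0)=\prod_j\{1-(1+t)\lambda_j\}$, the first zero is $\tau_B=1/\lambda_1-1$, and the claims follow.

*Gibbs case: location of the zero.* Put $b_k(B)=k!^{-1}\int_{B^k}|U_k|$. By (3), $-\log Z(-t1_B)=\sum_kb_k(B)t^k$ near $t=0$. The coefficients are nonnegative, so by Pringsheim's theorem the radius of convergence is $t_B=z\tau_B$. The numbers $b_k(B)$ increase with $B$ and are at most $|B|b_k$. Hence $t_B$ decreases with $B$, and $t_B\ge z^*$.

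Let $0<t<\inf_Bt_B$. On the disc $|\zeta|\le t$, the real part of $\log Z(-\zeta1_B)$ is at most $t|B|$. Carathéodory's coefficient inequality gives $b_k(B)t^k\le2t|B|$. Since $b_k(B)/|B|\to b_k$, we obtain $b_kt^k\le2t$, so $t\le z^*$. Thus $t_B\downarrow z^*$.

*Gibbs case: positivity.* Let $w=t_B1_B$. For $0\le v\le w$, apply (3) to $-av$ and let $a\uparrow1$. This gives
$$
Z(-v)=\exp\Big\{-\sum_k\frac1{k!}\int|U_k|\prod_iv(x_i)\,dx\Big\},
$$
with $e^{-\infty}=0$. So $Z(-v)$ is nonnegative and nonincreasing in $v$.

Let $\mathcal V=\{v:0\le v\le w,\ Z(-v)=0\}$. If $v\in\mathcal V$, the whole segment from $v$ to $w$ lies in $\mathcal V$. By (9),
$$
\int(w-v)(x)\,Z(-vg_x)\,dx=0.
$$
The integrand is nonnegative. By continuity, $vg_x\in\mathcal V$ for every $x$ in any open set on which $v<w$.

Suppose that $\psi(y)=0$ for some $y\in O$, that is, $wg_y\in\mathcal V$. Recall that $g_x<1$ on the open ball of radius $R$ about $x$. By induction, $wg_yg_{x_1}\cdots g_{x_j}\in\mathcal V$ along any path $y,x_1,x_2,\dots$ with $x_i\in\operatorname{int}B$ and steps shorter than $R$. Choose a path that visits infinitely often each of finitely many points whose balls cover $B$. The products then tend to zero in $L^1$, which gives $Z(0)=0$, a contradiction.

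Hence $\psi>0$ on $O$. Outside $O$ we have $wg_y=w$, so $\psi=0$. Finally, $\partial_tF(\tau_B,0)=-z\int_B\psi<0$, so the zero is simple. ∎

### Proof of Proposition 2

(a) Put $w_u=z\{u-\tau(u)1_B\}$. Differentiating $Z(w_u)=0$ with (9) gives
$$
H(u,y)=\frac{Z(w_ug_y)}{\int_BZ(w_ug_x)\,dx}.
$$
Suppose that $u$ vanishes on $O$. Then $F(t,u)=Z(zu)F(t,0)$, so $\tau(u)=\tau_B$ and $Z(w_ug_y)=Z(zug_y)\psi(y)$. For $x\in B$ we have $ug_x=u$, so the denominator equals $Z(zu)\int_B\psi$. This proves the first equality in (5). The second follows from (3), since $U_1=1$ and $U_2=g(x_1-x_2)-1$.

(b) The equation $F(\tau,u)=0$ means that $\chi=C_B\{(1+\tau-u)\chi\}$ has a nonzero solution. Projecting on the orthogonal complement of $\phi$ gives
$$
\chi^\perp=-\{I-(1+\tau)P\}^{-1}P(u\chi).
$$
For small $u$ we may therefore normalize $\chi=\phi+\chi^\perp$, and then $\chi^\perp=-T(u\phi)+O(\|u\|_\infty^2)$. Projecting on $\phi$ gives $1+\tau=1/\lambda_1+\int\phi u\chi$, which is (6). ∎

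### Proof of Proposition 5

In the Gibbs case, $z<z^*$, so the series (3) converges absolutely for $w_A$ and $hw_A$. The logarithm of (2) equals
$$
\sum_k\frac1{k!}\int U_k\prod_iw_A(x_i)\Big\{\prod_ih(x_i)-1\Big\}dx.
$$
As $A\uparrow\mathbb R^d$, we have $w_A\to z$ pointwise. Since $w_A\le z$ and $\sum_kkb_kz^k<\infty$, the expression tends to $\Gamma_\sigma(h)$ by dominated convergence. Taking expectations in (2) proves the representation.

In the determinantal case, regard $C$ and $L=C(I-C)^{-1}$ as operators on $L^2(\mathbb R^d)$. Put $q=1-h$ and $h_t=1-tq$ for $0\le t\le1$. Then $I-tqC=(I+h_tL)(I-C)$ and $\|h_tL\|\le\ell<1$. Consequently
$$
\frac d{dt}\log\det(I-t\sqrt qC\sqrt q)=-\operatorname{tr}\{\sqrt qL(I+h_tL)^{-1}\sqrt q\}=\sum_{k\ge1}(-1)^k\operatorname{tr}\{\sqrt qL(h_tL)^{k-1}\sqrt q\}.
$$
The series converges absolutely because $\sqrt qL^{1/2}$ is Hilbert–Schmidt. Writing the traces as cyclic integrals identifies the sum with $\frac d{dt}\Gamma_\sigma(h_t)$. Integration over $t$ gives the representation.

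The first bound in (8) holds because $\|\sigma_k\|_{\rm TV}$ equals $b_kz^k$ or $L^{*k}(0)/k\le L(0)\ell^{k-1}$. For the second, choose $\bar\delta$ so that the perturbed index stays below $\ell_1$. The density of $(-1)^{k-1}\sigma_k^\delta$ is a power series in $1+\delta$ with nonnegative coefficients, so it is increasing and convex in $\delta$. Thus $\|\sigma_k^\delta-\sigma_k\|_{\rm TV}\le(\delta/\bar\delta)\|\sigma_k^{\bar\delta}\|_{\rm TV}$. ∎

### Proof of Theorem 1

(i) By Proposition 1, choose $B$ with $\tau_B<r$. By (4), $G_\Phi(h_{\tau_B,0})=0$. By (1), this excludes $\Phi\in\mathcal N_r$.

Given two decompositions, (4) shows that $F$ and $F'$ have the same zeros on $\{|t|+\|u\|_\infty\le r\}$. Hence $\tau_B=\tau_B'$, both zeros are simple, and $\tau(u)=\tau'(u)$ for small $u$.

*Determinantal case.* By (6), $\tau$ determines $\lambda_1$, $\phi$ and $T$. It therefore determines $P=(I+T/\lambda_1)^{-1}T$ and $C_B$. Since $B$ can be arbitrarily large, $C=C'$. Then $G_{\Phi_2}=G_\Phi/G_{\Phi_1}$ on functions $0<h\le1$, which identifies the noise.

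*Gibbs case.* The map $\tau$ determines $H$, hence $O$ and $R$, and hence the terms of (5). For $0<|v|\le\bar R$, choose $y\in O$ with
$$
\langle y,v\rangle>\sup_{x\in O}\langle x,v\rangle-|v|^2.\tag{10}
$$
Then $y+v$ and $y+2v$ lie in the interior of $D$ and outside the closure of $O$. The linear term of (5) determines $f$ almost everywhere near $v$. As $v$ is arbitrary, $f$ is determined.

Now take $|v|=R/3$. The quadratic term determines $J_y(x_1,x_2)$ for almost all $(x_1,x_2)$ near $(y+v,y+2v)$. There all three values of $f$ in $J_y$ are positive. So $z$ is determined, and so is $g=1-f/z$.

It remains to identify the laws, since $(z,g)$ may admit several phases. Let $e_D$ be the indicator of the complement of $D^+\setminus D$. If $0\le h\le1$ and $h=1$ outside $D$, then (1) and (2) give
$$
\frac{G_\Phi(he_D)}{G_\Phi(e_D)}=\frac{Z(zh1_D)}{Z(z1_D)}\exp\iint e_D^{x+\xi}(h^{x+\xi}-1)\,dx\,Q(d\xi).
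$$
The exponential factor is therefore determined. It tends to $G_{\Phi_2}(h)$ as $D\uparrow\mathbb R^d$, by dominated convergence. Finally, $G_{\Phi_1}=G_\Phi/G_{\Phi_2}$.

(ii) Apply Proposition 5 with $\ell<\ell_1<1/r$, so that $\|\sigma\|_r<\infty$. Let $\sigma=\sigma^+-\sigma^-$ be the Jordan decomposition. Comparing generating functionals gives
$$
\Phi_1+\mathrm{PC}(\sigma^-)\overset d=\mathrm{PC}(\sigma^+).
$$
For two such signals, $\Phi_1+\mathrm{PC}(\sigma^-+\sigma'^+)\overset d=\Phi_1'+\mathrm{PC}(\sigma'^-+\sigma^+)$. ∎

# Supplementary Material

## S1 Examples for Assumption 1

Let $\chi$ be smooth, with compact support avoiding the origin. Let $\beta$ be a smooth probability density supported in a small cube $Y$ about the origin, and put $X=\operatorname{supp}\chi+Y$. Expanding $\chi(x-y)\beta(y)$ in an absolutely convergent Fourier series gives $|\int\chi f|\lesssim\|f\|_{X,Y}$.

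In the Strauss model, $1-g=(1-\gamma)1\{|v|<R\}$, with $(\gamma,R)$ in a compact subset of $[0,1)\times(0,\infty)$. One function $\chi$, supported within the smallest range, recovers $\gamma$. A second, equal to $1$ on the shell of possible ranges, then recovers $R$. Both recovery maps are Lipschitz, and the $L^1$ bound is immediate.

Next, let $\Theta$ be a box. Suppose that $\theta\mapsto C_\theta$ is injective and continuously differentiable in supremum norm, with injective derivative, as in the Gaussian model. The quotients $(C_\theta-C_{\theta'})/|\theta-\theta'|$ then lie in a compact set of nonzero continuous functions. On that set, $\|\cdot\|_{X,X}$ is bounded below for a large enough cube $X$.

## S2 Uniform control of the first zero

The function $F_\theta(t,u)$ is Lipschitz in $\theta$, uniformly for bounded $(t,u)$. This follows by telescoping the products in $Z$, or from Hadamard's inequality in the Fredholm series.

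A simple real zero persists under small real perturbations, so the sets $\{\theta:\tau_{B,\theta}<s\}$ are open. By Proposition 1 they increase with $B$ and cover $\Theta$. By compactness, one of them equals $\Theta$. Fix such a $B$; in the determinantal case, take it large enough to contain the sets of Assumption 1. Since $F_\theta(\cdot,0)$ is positive before its first zero, $\theta\mapsto\tau_\theta(0)$ is continuous, with values in $(0,s)$.

The quotient $F_\theta(t,0)/\{t-\tau_\theta(0)\}$ is jointly continuous, and nonzero for $t\in[0,\tau_\theta(0)]$. For small $\eta$, it is thus bounded away from zero on the complex $3\eta$-neighbourhood of this segment, uniformly in $\theta$. Take also $\eta<\min_\theta\tau_\theta(0)$, and put
$$
\Omega_\theta=\{t:0\le\operatorname{Re}t\le\tau_\theta(0)+\eta,\ |\operatorname{Im}t|\le\eta\}.
$$
By Rouché's theorem, for small $\varepsilon$ and $\|u\|_\infty\le\varepsilon$, the function $F_\theta(\cdot,u)$ has exactly one zero $\tau_\theta(u)$ in the neighbourhood. This zero is analytic in $u$ and lies within $\eta/2$ of $\tau_\theta(0)$. The maximum principle, applied to $\{t-\tau_\theta(u)\}/F_\theta(t,u)$, gives
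$$
|t-\tau_\theta(u)|\lesssim|F_\theta(t,u)|\qquad(t\in\Omega_\theta).\tag{S1}
$$
We take $\eta$ and then $\varepsilon$ small enough that every $\Omega_\theta$ lies in $\{|t|\le s-2\varepsilon\}$.

## S3 Proof of Proposition 3

Fix $h=h_{t,u}$ with $|t|\le s-\varepsilon$, so that $|h|^p\le r$. Put $S_i=h^{\Phi_1-x_i}$, $N_i=h^{\Phi_2-x_i}$ and $G_2=E[N_i]=\exp\Gamma_Q(h)$. Then
$$
\hat G_n(t,u)=\frac1m\sum_iS_i(N_i-G_2)+\frac{G_2}m\sum_iS_i.\tag{S2}
$$
By (1), $E|N_i|^p\lesssim1$ and $|G_2|\asymp1$. For both types of signal, $E|S_i|^2\le\exp(s^2\theta_+|D^+|)$.

*The noise term.* We use the $p$-Poincaré inequality (Trauthwein, 2022, equation (1.13)). If $\Pi$ is a Poisson process with $\sigma$-finite intensity $\nu$, and $\Psi(\Pi)$ is real, integrable and centred, then for $1\le p\le2$,
$$
E|\Psi(\Pi)|^p\le2^{2-p}\int E|\Psi(\Pi+\delta_y)-\Psi(\Pi)|^p\,\nu(dy).
$$
Apply it, conditionally on $\Phi_1$, to the real and imaginary parts of $\sum_iS_i(N_i-G_2)$. Adding the cluster $x+\xi$ changes this sum by $\sum_iS_iN_i(h^{x+\xi-x_i}-1)$.

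At most $|\xi|$ of these terms are nonzero. The $i$th has modulus at most $2s^{|\xi|}|S_iN_i|$, and vanishes outside a set of $x$ of volume at most $|\xi||D^+|$. By Hölder's inequality,
$$
E\Big|\sum_iS_i(N_i-G_2)\Big|^p\lesssim\sum_iE|S_iN_i|^p\int|\xi|^ps^{p|\xi|}\,Q(d\xi)\lesssim m.\tag{S3}
$$

*The signal term.* We claim that there is a random $\kappa_n$, not depending on $(t,u)$, and a constant $c>0$ such that
$$
E\Big|\frac1m\sum_iS_i-\kappa_nF_\theta(t,u)\Big|^2\lesssim\frac1m,\qquad\mathrm{pr}(\kappa_n<c)\lesssim\frac1m.\tag{S4}
$$

In the Gibbs case we use conditional centring, as in Jensen and Künsch (1994). Let $V_i$ indicate that $\Phi_1$ has no point in $x_i+(D^+\setminus D)$. By (2), the variable $S_i-V_iF_\theta(t,u)/Z(z1_D)$ has mean zero given $\Phi_1$ outside $x_i+D$. It depends only on $\Phi_1$ in $x_i+D^+$. These variables are therefore orthogonal, and the first bound holds with
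$$
\kappa_n=\frac{\sum_iV_i}{mZ(z1_D)}.
$$
By (2) again, $\mathrm{pr}(V_i=1\mid V_1,\dots,V_{i-1})\ge e^{-z|D^+|}$. So $\sum_iV_i$ stochastically dominates a binomial variable, which gives the second bound.

In the determinantal case take $\kappa_n=1$, and put $B_i=x_i+B$. For $i\ne j$, split $C_{B_i\cup B_j}=C_0+C_1$ into its block-diagonal and off-diagonal parts. Let $q$ equal $1-h(\cdot-x_i)$ on $B_i$ and $1-\bar h(\cdot-x_j)$ on $B_j$. Then
$$
\operatorname{cov}(S_i,S_j)=\varphi(1)-\varphi(0),\qquad\varphi(\omega)=\det\{I-q(C_0+\omega C_1)\}.
$$
The entire function $\varphi$ is even, as conjugation by $1_{B_i}-1_{B_j}$ shows. We have $\operatorname{tr}(qC_1)=0$, and $|\det(I-A)|\le\exp(|\operatorname{tr}A|+\|A\|_{\rm HS}^2/2)$ for trace class $A$. Hence $|\varphi|\lesssim1$ on the disc of radius $2\rho|B|/\|C_1\|_{\rm HS}>1$. Schwarz's lemma gives
$$
|\operatorname{cov}(S_i,S_j)|\lesssim\|C_1\|_{\rm HS}^2=2\int_{B_i}\int_{B_j}C(x-y)^2\,dy\,dx.
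$$
The right side sums over $j$ to at most $2\rho|B|$, which proves (S4).

*Locating the root.* Put
$$
e_n(t)=\hat G_n(t,u)-\kappa_nF_\theta(t,u)\exp\Gamma_Q(h_{t,u}).
$$
By (S2)–(S4), $E|e_n(t)|^p\lesssim n^{1-p}$ for $|t|\le s-\varepsilon$. Since $e_n$ is analytic, Cauchy's formula on $|t|=s-\varepsilon$ gives $E\sup_{\Omega_\theta}|e_n|^p\lesssim n^{1-p}$.

It suffices to treat $\delta\le\eta/2$. Suppose that $\kappa_n\ge c$ and $\sup_{\Omega_\theta}|e_n|\le c'\delta$, for a small constant $c'$. By (S1) and Rouché's theorem, $\hat G_n(\cdot,u)$ has a root within $\delta$ of $\tau_\theta(u)$, and no other root in $\Omega_\theta$. This root is $\hat\tau(u)$. Markov's inequality completes the proof. ∎

## S4 Proof of Proposition 4

For nearby parameters, the upper bound follows from (S1) at $t=\tau_{\theta'}(u)$ and the Lipschitz continuity of $F_\theta$. For distant parameters it follows from boundedness.

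In particular, $\Delta$ is continuous. The proof of Theorem 1(i) and Assumption 1 show that $\Delta>0$ off the diagonal. By compactness, it suffices to prove $|\theta-\theta'|\lesssim\Delta$ for $\theta,\theta'$ near a given $\theta_0$. Primes refer to $\theta'$.

*Determinantal case.* For a kernel on $B^2$, let $\|\cdot\|_\square$ be the norm of its bilinear form on $L^\infty\times L^\infty$. Cauchy's estimates and polarization, applied to (6), give
$$
|\lambda_1-\lambda_1'|+\|\phi^2-\phi'^2\|_1+\|\phi T\phi-\phi'T'\phi'\|_\square\lesssim\Delta.
$$
By continuity in $\theta$, the spectral gap is bounded below, and $\phi$ is bounded above and below. The kernels of $P$ and of $T=P+P(\lambda_1I-P)^{-1}P$ are uniformly bounded. Hence $\|\phi-\phi'\|_1+\|T-T'\|_\square\lesssim\Delta$. Now
$$
(I-P/\lambda_1)(T-T')(I-P'/\lambda_1')=P-P'+(1/\lambda_1-1/\lambda_1')PP'.
$$
The outer factors on the left are symmetric and bounded on $L^\infty$, so $\|P-P'\|_\square\lesssim\Delta$. Therefore $\|C_\theta-C_{\theta'}\|_{B,B}\lesssim\Delta$, and Assumption 1 applies.

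*Gibbs case.* Cauchy's estimate gives $\int_D|H(u,y)-H'(u,y)|\,dy\le2\Delta/\varepsilon$ for $\|u\|_\infty\le\varepsilon/2$.

Given $0<|v|\le\bar R$, choose $y_0$ as in (10) for the model $\theta_0$. Let $Y,X_1,X_2$ be small disjoint closed balls about $y_0,\ y_0+v,\ y_0+2v$. For all parameters near $\theta_0$, the function $H(0,\cdot)$ is bounded below on $Y$, and $X_1\cup X_2\subset D\setminus O$.

Let $\Lambda_y(u)$ denote the expression (5). For $u$ supported in $X_1\cup X_2$ and of norm below a fixed small constant, the ratios in (5) are within $1/2$ of $1$. It follows that
$$
\int_Y|\Lambda_y(u)-\Lambda_y'(u)|\,dy\lesssim\Delta.
$$
By Cauchy's formula, the same bound holds for the linear and quadratic terms of (5).

The linear term gives $\|f-f'\|_{X_1,Y}\lesssim\Delta$. This seminorm is invariant under simultaneous translation of the two sets, and is subadditive in each. Also, $f-f'$ vanishes outside the ball of radius $\bar R$. Given disjoint compact sets $X',Y'$, cover $X'-Y'$ using finitely many $v$, and split both sets into small pieces. We obtain
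$$
\|f-f'\|_{X',Y'}\lesssim\Delta,\tag{S5}
$$
where the constant and the neighbourhood of $\theta_0$ depend on $X',Y'$.

Now take $|v|=R_{\vartheta_0}/3$ and $u=t_11_{X_1}+t_21_{X_2}$. The coefficient of $t_1t_2$ in $\int_Y\Lambda_y(u)\,dy$ is $I_2(f)-I_3(f)/z$, where
$$
I_2(f)=\int f(x_1-x_2)\{f(x_1-y)+f(x_2-y)\},\qquad I_3(f)=\int f(x_1-x_2)f(x_1-y)f(x_2-y),
$$
and both integrals run over $X_1\times X_2\times Y$. Replace $f$ by $f'$ one factor at a time, and fix the variable that is absent from that factor. By (S5), $|I_j(f)-I_j(f')|\lesssim\Delta$ for $j=2,3$.

Since $I_3(f)$ is bounded below near $\theta_0$, we get $|z-z'|\lesssim\Delta$. Then (S5) holds for $g-g'$ as well, and Assumption 1 applies. ∎

## S5 Proof of Theorem 3

Suppose that $\theta$ and $\theta'$ both pass level $j$, and that $\delta_j<|\theta-\theta'|\le2\delta_j$. Choose $\alpha,\alpha'\in\Theta_j$ within $c_3\delta_j$ of $\theta,\theta'$ respectively. Since $c_3<1/8$, they are distinct and at distance less than $3\delta_j$ from both parameters. At $u=u_{\alpha\alpha'}$, Proposition 4 gives
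$$
|\tau_\theta(u)-\tau_{\theta'}(u)|\ge c_1(1-2c_3)\delta_j-2c_2c_3\delta_j\ge c_1\delta_j/2.
$$
But (7) bounds the left side by $c_1\delta_j/4$, a contradiction. By induction, two parameters that pass levels $1,\dots,j$ are within $\delta_j$ of each other.

For the true $\theta$, each level involves a bounded number of deterministic pairs, by a volume argument. If $\theta$ passes levels $1,\dots,j$ with $j\le n$, so does $\hat\theta_n$. Proposition 3 therefore gives
$$
\mathrm{pr}(|\hat\theta_n-\theta|>\delta_j)\lesssim\sum_{i\le j}\delta_i^{-p}n^{1-p}\lesssim\delta_j^{-p}n^{1-p}.
$$
Since $p>1$, integrating this tail gives $E|\hat\theta_n-\theta|\lesssim n^{-(1-1/p)}$. ∎

## S6 Proof of Theorem 2

*Upper bounds.* In (iii), apply Theorem 3 with $p=2$. In (ii), let $p$ increase to $\log r/\log(1/\ell_*)\in(1,2]$. Then $1-1/p\to\log(\ell_*r)/\log r$.

*Lower bounds.* We use the two-point inequality. If two admissible models have parameters $\theta,\theta'$, and their laws on $W_n$ are at total variation distance at most $1/2$, then $\mathcal R_n\ge|\theta-\theta'|/4$.

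In (i) and (ii) we have $\ell_*<1$. Fix $\ell_1\in(\ell_*,1)$, with $\ell_1<1/r$ in case (i). The index increases with the first coordinate, so some $\theta=(\theta_-,\vartheta)$ has index below $\ell_1$. Put $\theta'=((1+\delta)\theta_-,\vartheta)$ for small $\delta$, and let $\Phi_\theta,\Phi_{\theta'}$ be stationary signals. Write $\sigma^\delta-\sigma=\mu^+-\mu^-$ for the Jordan decomposition. Proposition 5 gives
$$
\Phi_\theta+\mathrm{PC}(\mu^+)\overset d=\Phi_{\theta'}+\mathrm{PC}(\mu^-).\tag{S6}
$$

In case (i), (8) gives $\|\mu^\pm\|_r\le K\delta\sum_kk^2(\ell_1r)^k$. This is at most $M$ for a fixed small $\delta$. Two admissible models with different parameters then have the same law, which proves (i).

In case (ii), $\ell_1r>1$. Put
$$
k_n=\lceil\log n/\log r\rceil,\qquad\delta=c\,k_n^{-2}(\ell_1r)^{-k_n}.
$$
Let $Q^\pm$ be the restrictions of $\mu^\pm$ to clusters of size at most $k_n$. By (8), $\|Q^\pm\|_r\le M$ if $c$ is small. The probability that a larger cluster meets $W_n$, on either side of (S6), is at most
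$$
nK\delta\sum_{k>k_n}k\ell_1^k\lesssim\frac{nr^{-k_n}}{k_n}\longrightarrow0.
$$
Hence the total variation distance on $W_n$ between $\Phi_\theta+\mathrm{PC}(Q^+)$ and $\Phi_{\theta'}+\mathrm{PC}(Q^-)$ tends to zero. It follows that
$$
\mathcal R_n\gtrsim n^{-\log(\ell_1r)/\log r}(\log n)^{-2}.
$$
Letting $\ell_1\downarrow\ell_*$ proves (ii).

In case (iii), take $Q=0$ and fix $\vartheta$. The determinantal process with intensity $\rho$ is an independent thinning of the one with intensity $\theta_+$, with retention probability $\rho/\theta_+$. Revealing the unthinned process can only increase the Kullback–Leibler divergence. So the divergence on $W_n$ between intensities $\theta_-$ and $\theta_-+\delta$ is $O(n\delta^2)$.

In the Gibbs case, take empty boundary conditions and activities $z_j=\theta_-e^{j\delta}\le\theta_+$. These laws form an exponential family in the number of points $N$. The symmetrized divergence between $z_j$ and $z_{j+1}$ is $\delta(E_{j+1}N-E_jN)$. There are of order $1/\delta$ such terms, and their sum is at most $\delta\theta_+n$. So one of them is $O(n\delta^2)$.

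In both cases, take $\delta=cn^{-1/2}$ with $c$ small. Pinsker's inequality and the two-point inequality give $\mathcal R_n\gtrsim n^{-1/2}$. ∎
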